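\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath, amssymb, amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newenvironment{pf}[1][Proof]{\par\noindent\emph{#1:} }{\hfill$\blacksquare$\par\smallskip}

\def\FF{\mathbb{F}}
\newcommand{\Id}{\mathrm{Id}}

\title{Random Linear Coding on Solvable Acyclic Networks: A Bound for All Fields and All Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an acyclic network with $r$ source symbols, whose sinks demand $s$ symbols in total, and in which $\eta$ edges use uniformly random coefficients from $\FF_q$. We prove that if some choice of these coefficients satisfies all demands, then the random choice does so with probability at least $q^{-C}(1-1/q)^\eta$. The constant $C$ is very large, but it depends only on $r$ and $s$. The demands are arbitrary, so the bound covers multiple unicast, and there is no condition on $q$. For multicast to $d$ sinks, the factor $q^{-C}$ can be replaced by a positive constant depending only on $r$ and $d$. Tauste Campo and Grant (2007) stated the multicast bound with no such factor. That statement is false, but our result shows that its exponential rate is exactly right for every field when $r$ and $d$ are fixed.
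\end{abstract}

\section{Introduction}
Coding at intermediate nodes achieves the max-flow bound for multicast \cite{ACLY}, and linear codes are enough \cite{LYC,KM}. Ho et al.\ \cite{Ho} showed that the coefficients may be drawn at random. If there are $d<q$ sinks, $\eta$ edges have random coefficients, and a solution exists, then the success probability $p$ satisfies
\begin{equation}\label{eq:ho}
  p\geq\left(1-\frac dq\right)^{\eta}.
\end{equation}
The refinements in \cite{BYZ,GF} use more of the topology. In their general form they still charge each coding node once per sink, and they give nothing when $q\leq d$. The footprint bound of Geil, Matsumoto and Thomsen \cite{GMT} applies to small fields as well, but it is expressed through a polynomial that has to be computed for the network at hand.

Tauste Campo and Grant \cite{TG} proposed something much stronger, namely that solvability over $\FF_q$ alone implies
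\begin{equation}\label{eq:tg}
  p\geq\left(1-\frac1q\right)^{\eta},
\end{equation}
whatever the values of $q$ and $d$. The right side is the probability that one symbol survives a path of $\eta$ random edges. Thus (\ref{eq:tg}) says that no solvable multicast problem is harder for a random code than a path.

We show in Section~\ref{sec:example} that (\ref{eq:tg}) fails over every field, already for three sinks. Our main result is that it is nevertheless true up to a factor independent of the size of the network, and that this has nothing to do with multicast.

\begin{theorem}\label{thm:main}
For all $r,s\geq1$ there is an integer $N=N(r,s)$ with the following property. Consider an acyclic network with $r$ source symbols in $\FF_q$, whose sinks demand a total of $s$ linear combinations of these symbols. Let $\eta$ edges have coefficients drawn independently and uniformly from $\FF_q$, all other coefficients being fixed arbitrarily. If some choice of the random coefficients satisfies all demands, then
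\begin{equation}\label{eq:main}
  p\geq q^{-rN}\left(1-\frac1q\right)^{\eta}.
\end{equation}
\end{theorem}

The integer $N$ depends on neither the network nor the field. Hence, for fixed $r$, $s$ and $q$, the worst-case value of $p^{1/\eta}$ tends to $1-1/q$ as $\eta\to\infty$. For $q\geq\eta$, the theorem gives $p\geq q^{-rN}/4$. So for fixed $k$, blind guessing solves every such solvable $k$-unicast problem in an expected number of trials polynomial in $q$. The elementary estimate for general demands is only $p\geq q^{-r\eta}$, and we know of no earlier bound of the form (\ref{eq:main}) outside multicast.

A factor that tends to zero with $1/q$ is unavoidable for general demands (see \cite{Li} and Section~\ref{sec:example}). For multicast it can be removed.

\begin{theorem}\label{thm:multicast}
In the setting of Theorem~\ref{thm:main}, suppose that each of $d$ sinks demands all $r$ symbols, and let $N=N(r,rd)$. Then for every $q$ over which the problem is solvable,
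\begin{equation}\label{eq:multicast}
  p\geq (d+1)^{-rN}\left(1-\frac1q\right)^{\eta}.
\end{equation}
If $q>d$, the first factor may be replaced by $(1-d/q)^N$.
\end{theorem}

Our value of $N$ comes from Ramsey's theorem. A different argument gives an explicit exponent, which depends on $q$ but is linear in the number of sinks.

\begin{theorem}\label{thm:explicit}
For $q\geq3$, the bound (\ref{eq:main}) holds with $s(q^r-1)$ in place of $N$. For multicast to $d$ sinks it holds with $d(q^r-1)/(q-1)$ in place of $N$.
\end{theorem}

For fixed $q\geq3$ and $r\geq2$, the best constant in front of $(1-1/q)^\eta$ for multicast is therefore $e^{-\Theta(d)}$, the matching networks being given in Section~\ref{sec:example}.

Degree bounds cannot prove these theorems. The two multilinear polynomials $\prod_i x_i$ and $\prod_i(1-x_i)$ in $\eta$ variables are both nonzero with probability only $(1-2/q)^\eta$. We use instead the fact that changing one edge changes the transfer matrix by rank one. Starting from any solution, we show that at all but $N$ edges, a fraction $1-1/q$ of the possible changes can be cancelled further downstream. Over a large field this rests on a dichotomy. If the gains between edges have low rank, the problem takes place in a matrix group of bounded dimension. If they have high rank, the downstream edges can produce any correction that is needed.

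Bounding the number of essential edges in terms of the terminals is an idea with precedents. Langberg, Sprintson and Bruck \cite{LSB} bound the number of encoding nodes for multicast, and Iwama et al.\ \cite{Iwama} do so for $k$ unicast sessions over a fixed field. Those results produce one simple solution, whereas we need to show that solutions are plentiful. In spirit, our key proposition is closer to a theorem of Geelen and Oum \cite{GO}, by which a large graph has a vertex that can be removed in two of the three possible ways while keeping a given vertex-minor.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:bound} derives Theorems~\ref{thm:main} and~\ref{thm:multicast} from the key proposition, which is proved in Section~\ref{sec:repair}. Section~\ref{sec:example} contains the examples, and Section~\ref{sec:small} proves Theorem~\ref{thm:explicit}.

\section{Network Coding Model}\label{sec:model}
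We use scalar linear codes on a directed acyclic graph with ancestrally ordered edges, as in \cite{KM}. Every edge $e$ carries a linear form in the $r$ source symbols, represented by its \emph{global vector} $f_e\in\FF_q^r$. The \emph{inputs} of $e$ are the global vectors of the edges entering its tail, together with the unit vectors of the symbols generated there. The vector $f_e$ is a linear combination of these inputs.

Each coefficient in these combinations is either fixed or random. The edges with at least one random coefficient are numbered $1,\dots,\eta$ in ancestral order. We write $x_j\in\FF_q^{k_j}$ for the random coefficients of edge $j$, and $x=(x_1,\dots,x_\eta)$.

Each sink demands a list of vectors in $\FF_q^r$, and $s$ is the total length of the lists. We call $x$ a \emph{solution} if every demanded vector lies in the span of the global vectors entering the sink that demands it. The success probability $p$ is the fraction of all $x$ that are solutions. We assume throughout that $p>0$.

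Fix a solution $x$, and fix decoding coefficients that work for $x$. The decoders then produce $s$ \emph{outputs}. For any code $x'$, their global vectors are the columns of an $r\times s$ transfer matrix $M(x')$. If $M(x')=M(x)$, then $x'$ is a solution. The following notion describes $M$ in coordinates centered at $x$.

\begin{definition}\label{def:system}
A \emph{system} with $r$ sources, $s$ outputs and indices $1,\dots,n$ consists of vectors $u_{jc}\in\FF_q^r$, vectors $v_j\in\FF_q^s$ and scalars $K^c_{ij}\in\FF_q$ for $i<j$. Here $c$ ranges over the inputs of index $j$. Given coefficients $\xi=(\xi_{jc})$, define recursively
\begin{equation}\label{eq:system}
  z_{jc}=u_{jc}+\sum_{i<j}K^c_{ij}\,y_i,\qquad y_j=\sum_c\xi_{jc}z_{jc},
\end{equation}
and put $\Delta(\xi)=\sum_j y_jv_j^T$. A \emph{subsystem} is obtained by keeping some of the indices and inputs, and setting all other coefficients to zero.
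\end{definition}

The solution $x$ defines a system on the $\eta$ random edges. Let $u_{jc}$ be the input multiplied by the $c$-th random coefficient of edge $j$. Let $K^c_{ij}$ be the gain from edge $i$ to that input, and let $v_j$ list the gains from edge $j$ to the outputs. All of these are computed under the code $x$. The code $x+\xi$ acts like the code $x$ with an extra vector $y_j$ injected on each edge $j$. By superposition, (\ref{eq:system}) holds and
\begin{equation}\label{eq:super}
  M(x+\xi)=M(x)+\Delta(\xi).
\end{equation}
We write $U_j$ for the span of the vectors $u_{jc}$ of index $j$.

\section{The New Bound}\label{sec:bound}
\begin{definition}
For a solution $x$, let $\alpha_j(x)$ be the fraction of $x_j'\in\FF_q^{k_j}$ for which $(x_1,\dots,x_{j-1},x_j')$ extends to a solution. Edge $j$ is \emph{exceptional at $x$} if $\alpha_j(x)<1-1/q$.
\end{definition}

Once $x_1,\dots,x_{j-1}$ are given, extendability depends on $x_j'$ only through the global vector of edge $j$. For uniform $x_j'$, that vector is uniform on a coset of $U_j$. In particular,
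\begin{equation}\label{eq:trivial}
  \alpha_j(x)\geq q^{-r}.
\end{equation}
The next lemma is the identity behind Knuth's estimator for the size of a search tree \cite{Knuth}.

\begin{lemma}\label{lem:product}
We have $p\geq\min_x\prod_j\alpha_j(x)$, where the minimum is over all solutions.
\end{lemma}
\begin{pf}
Choose $x_1,x_2,\dots$ in turn, each uniformly among the values that still extend to a solution. A given solution $x$ results with probability $\prod_j q^{-k_j}\alpha_j(x)^{-1}$. These probabilities sum to one, and there are $p\prod_jq^{k_j}$ solutions.
\end{pf}

It remains to bound the number of exceptional edges.

\begin{definition}
An index $i$ of a system is \emph{repairable} if, for at least a fraction $1-1/q$ of the values of $\xi_i=(\xi_{ic})_c$, the later coefficients can be chosen so that $\Delta(\xi)=0$. The earlier coefficients are held at zero.
\end{definition}

\begin{proposition}\label{prop:key}
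There is an integer $N(r,s)$ such that, over any finite field, every system with $r$ sources, $s$ outputs, $r$ inputs per index and more than $N(r,s)$ indices has a repairable index.
\end{proposition}

\begin{pf}[Proof of Theorems~\ref{thm:main} and~\ref{thm:multicast}]
Suppose that more than $N$ edges are exceptional at a solution $x$. Take the subsystem on these edges. At each index $j$, keep a set of inputs forming a basis of $U_j$, and pad it with identically zero inputs to obtain exactly $r$.

By Proposition~\ref{prop:key}, some index $i$ is repairable. For uniform $\xi_i$, the injection $y_i$ is uniform on $U_i$. Hence (\ref{eq:super}) gives $\alpha_i(x)\geq1-1/q$, a contradiction. So at most $N$ edges are exceptional at any solution, and Lemma~\ref{lem:product} together with (\ref{eq:trivial}) gives (\ref{eq:main}).

For multicast, $M(x)$ consists of $d$ identity blocks. Changing only $x_j$ turns the block of sink $\beta$ into $\Id+y_jv_{j\beta}^T$, where $v_{j\beta}$ is the corresponding part of $v_j$. The determinant is $1+v_{j\beta}^Ty_j$, which vanishes for at most a fraction $1/q$ of the changes. Thus $\alpha_j(x)\geq1-d/q$, which gives the last assertion of Theorem~\ref{thm:multicast}. Finally, $\max\{q^{-r},1-d/q\}\geq(d+1)^{-r}$ for every $q$, which gives (\ref{eq:multicast}).
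\end{pf}

\section{Repairing a Deviation}\label{sec:repair}
We prove Proposition~\ref{prop:key} using three lemmas. The first is enough when the field is small.

\begin{lemma}[Twins]\label{lem:twins}
If $i<j$, $v_i=v_j$ and $u_{ic}=u_{jc}$ for all $c$, then $i$ is repairable.
\end{lemma}
\begin{pf}
Given $\xi_i$, put $\kappa=\sum_c\xi_{ic}K^c_{ij}$. If $\kappa\neq-1$, take $\xi_j=-\xi_i/(1+\kappa)$ and set all other coefficients to zero. Then $y_j=-(y_i+\kappa y_i)/(1+\kappa)=-y_i$, so $\Delta=0$. At most a fraction $1/q$ of the values of $\xi_i$ have $\kappa=-1$.
\end{pf}

The second lemma treats gains of low rank. For $a\in\FF_q^w$ and a matrix $B$ with $w$ rows, let
\begin{equation}\label{eq:T}
  T(\xi)=\Id+(B\xi)a^T .
\end{equation}
These matrices are closed under multiplication, and $\det T(\xi)=1+a^TB\xi$. The invertible ones therefore form a group, which we call an \emph{elementary subgroup} of $GL_w(\FF_q)$.

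We need a theorem of Olson \cite{Olson}. If $P$ and $R$ are finite nonempty subsets of a group and $R$ contains the identity, then
\begin{equation}\label{eq:olson}
  RP=\langle R\rangle P\quad\text{or}\quad|RP|\geq|P|+|R|/2 .
\end{equation}
We combine it with the stabilization of dimension, a standard device in the theory of algebraic groups.

\begin{lemma}[Low rank]\label{lem:group}
There is an integer $n_0(w)$, independent of $q$, such that any $n\geq n_0(w)$ elementary subgroups $H_1,\dots,H_n$ of $GL_w(\FF_q)$ satisfy $H_i\subseteq H_{i+1}H_{i+2}\cdots H_n$ for some $i$.
\end{lemma}
\begin{pf}
For an interval $I$ of indices, let $S_I$ be the ordered product of the sets $H_i$, $i\in I$. Treat the $\xi_i$ as vectors of indeterminates. The $w^2$ entries of $\prod_{i\in I}T_i(\xi_i)$ are polynomials of degree at most one in each variable. Let $\gamma=\gamma(I)\leq w^2$ be the transcendence degree of this set of polynomials over $\FF_q$. Setting variables to zero shows that $\gamma(I)$ is monotone in $I$. We first prove
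\begin{equation}\label{eq:size}
  \left(\frac{q}{2w^2}\right)^{\gamma}\leq|S_I|\leq(w^2q)^{\gamma}.
\end{equation}

For the lower bound, choose algebraically independent entries $\phi_1,\dots,\phi_\gamma$. If $|S_I|<\binom{q-2+\gamma}{\gamma}$, some nonzero polynomial $Q$ of total degree at most $q-2$ vanishes on the corresponding entries of every member of $S_I$. Then
\[
  Q(\phi_1,\dots,\phi_\gamma)\prod_{i\in I}\det T_i(\xi_i)
\]
is a nonzero polynomial, of degree less than $q$ in each variable, that vanishes at every point over $\FF_q$. This is impossible. Hence $|S_I|\geq\binom{q-2+\gamma}{\gamma}\geq(q/2w^2)^\gamma$.

For the upper bound, every $\FF_q$-valued function on $S_I$ is a polynomial of total degree at most $w^2(q-1)$ in the matrix entries. Substituting the product into all such polynomials gives a space $\mathcal P$ of polynomials in $\xi$, with $\dim\mathcal P\geq|S_I|$. Its dimension is the number of distinct lexicographic leading monomials of its members.

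Polynomials whose leading exponent vectors are linearly independent over $\mathbb Q$ are algebraically independent. So the leading exponent vectors of $\mathcal P$ span a space of dimension at most $\gamma$, and are determined by at most $\gamma$ of their coordinates. Each coordinate lies between $0$ and $w^2(q-1)$. This proves (\ref{eq:size}).

Now put $C=(2w^4)^{w^2}$, $b=\lfloor\log_2C\rfloor+2$ and $n_0=(2Cb)^{w^2+1}$. Split the first $n_0$ indices into $2Cb$ equal intervals. If one of them has smaller $\gamma$ than the whole, pass to it and repeat. After at most $w^2$ repetitions, we reach an interval $J$ split into $2Cb$ parts that all have $\gamma(I)=\gamma(J)$. By (\ref{eq:size}), each part satisfies $|S_I|\geq|S_J|/C$.

Group the parts into $2C$ runs of $b$ consecutive parts. Build $S_J$ from the right, one run at a time, starting from $\{\Id\}$. The sets obtained are nested, so some run increases the size by less than $|S_J|/2C$. Let $P$ be the set just before that run is multiplied in. For $1\leq t\leq b$, let $R_t$ be the product over the last $t$ parts of the run. Then
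\[
  |R_tP|<|P|+|S_J|/2C\leq|P|+|R_t|/2 .
\]
By (\ref{eq:olson}), $\langle R_t\rangle\subseteq R_tP\subseteq S_J$.

The nested groups $\langle R_1\rangle\subseteq\dots\subseteq\langle R_b\rangle$ thus have orders between $|S_J|/C$ and $|S_J|$. Since $2^{b-1}>C$, we have $\langle R_{t+1}\rangle=\langle R_t\rangle$ for some $t$. Let $i$ lie in the part that belongs to $R_{t+1}$ but not to $R_t$. Then $H_i\subseteq\langle R_t\rangle\subseteq R_tP\subseteq H_{i+1}\cdots H_n$.
\end{pf}

The third lemma treats gains of high rank. We write $I<J$ if every index in $I$ precedes every index in $J$. In that case $K^c_{IJ}$ denotes the matrix $(K^c_{ij})_{i\in I,j\in J}$. The matrix with rows $v_i^T$, $i\in I$, is denoted $V_I$.

\begin{lemma}[High rank]\label{lem:onto}
Let $m\geq4^{rs}s$ and $q>2m$. Suppose that a system with $r$ sources, $s$ outputs and at least $(r+1)(m+r)$ indices satisfies the following conditions.
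\begin{enumerate}
\item[(a)] Any $r$ of the spaces $U_j$ span $\FF_q^r$.
\item[(b)] $K^1_{ij}\neq0$ for all $i<j$.
\item[(c)] The matrix $[\,K^1_{IJ}\;\;V_I\,]$ is nonsingular whenever $I<J$, $0\leq|J|\leq m$ and $|I|=|J|+s$.
\end{enumerate}
Then $\Delta$ takes every value in $\FF_q^{r\times s}$.
\end{lemma}
\begin{pf}
Write $K=K^1$. We construct $rs$ indices that act linearly on $\Delta$, and then make their inputs independent.

\emph{Step 1: handles.} We grow a terminal interval $W$ of indices, initially empty, in which only the first input of each index is used. It consists of a set $H$ of \emph{handles}, whose coefficients are zero for now, and of \emph{helpers}, whose coefficients are fixed. Put $b=|W|+s$.

For $i<W$, let $g_i\in\FF_q^{|H|+s}$ list the gains from $y_i$ to the inputs $z_{h1}$, $h\in H$, and to the outputs. These gains are computed with all coefficients outside $W$ equal to zero. The vector $g_i$ equals $(K_{iH},v_i)$ plus a combination of fixed vectors, with one coefficient $K_{il}$ for each helper $l$. It is therefore the image of $(K_{iW},v_i)$ under a surjective linear map that does not depend on $i$. By (c),
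\begin{equation}\label{eq:span}
  \text{any $b$ of the vectors $g_i$ span }\FF_q^{|H|+s}.
\end{equation}

Let $L$ consist of the $2b$ indices just before $W$, and let $j$ be the index just before $L$. We claim that the coefficients on $L$ can be chosen so that the gains from $y_j$ to the handles and outputs form any prescribed vector $g$. A unit signal injected at $j$ produces, at $l\in L$, the input and injection
\[
  \zeta_l=K_{jl}+\sum_{i\in L,\ i<l}K_{il}\theta_i,\qquad\theta_l=\xi_{l1}\zeta_l .
\]
The resulting gain vector is $g_j+\sum_{l\in L}\theta_lg_l$. By (\ref{eq:span}), the vectors $\theta$ that make this equal to $g$ form a nonempty affine space $A$. It suffices to find $\theta\in A$ with every $\zeta_l\neq0$, and to take $\xi_{l1}=\theta_l/\zeta_l$.

Suppose that $\zeta_l$ is constant on $A$. Then some linear functional $\varphi$ satisfies $\varphi(g_i)=K_{il}$ for $i<l$ and $\varphi(g_i)=0$ for $i\geq l$, where $i$ ranges over $L$.

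If at least $b+1$ members of $L$ precede $l$, then on those rows column $l$ of $K$ is a combination of the columns of $K$ indexed by $W$ and the columns of $V$. This contradicts (c) with $J=W\cup\{l\}$. So at least $b$ members of $L$ satisfy $i\geq l$, and (\ref{eq:span}) gives $\varphi=0$. Then $\zeta_l=K_{jl}$, which is nonzero by (b).

Each $\zeta_l$ therefore vanishes on at most a fraction $1/q$ of $A$. Since $|L|<q$, the claim follows.

Choose $g$ to be zero on the existing handles and a unit vector $e_t$ on the outputs. Add $L$ to $W$ as helpers, and add $j$ as a handle of \emph{type} $t$. This replaces $b$ by $3b+1\leq4b$, and leaves the gains from the existing handles unchanged. Repeat until there are $r$ handles of each type $t=1,\dots,s$. Throughout, $b\leq4^{rs}s\leq m$, which justifies the uses of (c) and of $|L|<q$.

No handle now influences the input of another. For any fixed coefficients before $W$, it follows that
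\begin{equation}\label{eq:linear}
  \Delta=\Delta_0+\sum_{h\in H}\xi_{h1}\,z_{h1}\,e_{t(h)}^T ,
\end{equation}
where $t(h)$ is the type of $h$, and neither $\Delta_0$ nor the $z_{h1}$ depend on the handle coefficients.

\emph{Step 2: independent inputs.} Let $Z_t$ be the $r\times r$ matrix whose columns are the inputs $z_{h1}$ of the handles of type $t$. By (\ref{eq:linear}), it suffices to choose the coefficients before $W$ so that every $Z_t$ is nonsingular. Varying one coefficient adds a multiple of a matrix of rank at most one to $Z_t$. So $\det Z_t$ has degree at most one in each coefficient. Since $q>s$, it is enough to show that each $\det Z_t$ separately is a nonzero polynomial.

Fix $t$, and let $\rho_i\in\FF_q^r$ be the restriction of $g_i$ to the handles of type $t$. Start with all coefficients before $W$ equal to zero, and move backwards through blocks of $b+r$ indices. We raise the rank of $Z_t$ by one in each block, until it is $r$.

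Suppose that $Z_t$ is currently singular. By (\ref{eq:span}), fewer than $b$ indices of the next block have $\rho_i$ in the row space of $Z_t$. By (a), fewer than $r$ have $U_i$ inside its column space. Choose $i$ with neither property, choose $u_{ic}$ outside the column space, and set $\xi_{ic}=1$.

This adds $u_{ic}\tilde\rho_i^T$ to $Z_t$, where $\tilde\rho_i$ is $\rho_i$ plus a combination of the vectors $\tilde\rho_l$ from the blocks already treated. Inductively, those vectors lie in the row space of $Z_t$, so $\tilde\rho_i$ does not. The rank therefore increases by one, and the new row space is spanned by the old one and $\tilde\rho_i$. At most $r$ blocks are needed, and there are enough indices for them.
\end{pf}

\begin{pf}[Proof of Proposition~\ref{prop:key}]
Put $m=4^{(r+1)s}s$. If $q\leq2m$, any system with more than $(2m)^{r^2+s}$ indices contains twins, and Lemma~\ref{lem:twins} applies. Assume from now on that $q>2m$.

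Let $\ell=m+r+s+2$. For sets of at most $\ell$ indices, consider the following numbers:
\begin{itemize}
\item the dimension of $\sum_{j\in J}U_j$, and the rank of $V_J$;
\item for $i<J$, the dimension of the span of all vectors $(u_{jc},K^c_{ij})\in\FF_q^{r+1}$ with $j\in J$;
\item for each $c$ and $I<J$, the ranks of $K^c_{IJ}$ and $[\,K^c_{IJ}\;\;V_I\,]$.
\end{itemize}
They are all bounded in terms of $r$ and $s$. If $N(r,s)$ is large enough, Ramsey's theorem gives a subsystem in which each of them depends only on $c$ and the sizes of the sets involved. We call this \emph{homogeneity}. The length of the subsystem can be prescribed as any function of $r$ and $s$, and we take it large enough for the arguments below. It suffices to find a repairable index in this subsystem.

We use the following observation several times. Suppose that, in a family of subspaces, the dimension of a sum of $t$ members depends only on $t$, for $t\leq\ell$. If this dimension is the same for $t$ and $t+1\leq\ell$, then every sum of $t$ members contains the whole family. In particular, if the family spans a space of dimension $e<\ell$, then any $e$ members span it.

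Let $\sigma$ be the dimension of the span of the $v_j$. If $\sigma=0$, every index is repairable. Otherwise we identify this span with $\FF_q^\sigma$, and note that any $\sigma$ of the $v_j$ form a basis.

\emph{Case 1: for some $c$, the matrices $[\,K^c_{IJ}\;\;V_I\,]$ with $|J|=m$ and $|I|=m+\sigma$ are nonsingular.} Say $c=1$. Deleting columns of $K^1_{IJ}$ and selecting independent rows gives a nonsingular matrix of each smaller size. By homogeneity, conditions (b) and (c) of Lemma~\ref{lem:onto} hold with $\sigma$ outputs.

Call the first index $0$. On the remaining indices, define a new system with the same $K$ and $v$, but with
\[
  \hat u_{jc}=(u_{jc},K^c_{0j})\in\FF_q^{r+1}.
\]
Let $\hat U$ be the span of these vectors. By the observation, any $\dim\hat U$ indices span $\hat U$, which is condition (a). Lemma~\ref{lem:onto} shows that the new system can produce $\hat\Delta=\hat uv_0^T$ for every $\hat u\in\hat U$.

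By the observation again, $U_0\subseteq\sum_{j>0}U_j$. Hence there is a linear functional $\lambda$ on $U_0$ with $(y,\lambda(y))\in\hat U$ for all $y\in U_0$. Suppose that $\xi_0$ produces the injection $y_0$, and define $\pi(u,\kappa)=u+\kappa y_0$. By (\ref{eq:system}), $\pi$ maps the signals of the new system to the later signals of the original one. Thus
\[
  \Delta=y_0v_0^T+\pi\hat\Delta .
\]
If $\lambda(y_0)\neq-1$, the choice $\hat u=-(y_0,\lambda(y_0))/(1+\lambda(y_0))$ gives $\Delta=0$. So index $0$ is repairable.

\emph{Case 2: these matrices are singular for every $c$.} Fix $c$ and a set $I$ of size $m+\sigma$. Modulo the columns of $V_I$, any $m$ later columns of $K^c$ on the rows $I$ have rank less than $m$. By the observation, the same is true of all later columns together. Therefore $K^c_{IJ}$ is singular whenever $|I|=|J|=m+\sigma$.

Let $n_c<m+\sigma$ be the largest order of a nonsingular square matrix $K^c_{IJ}$. By homogeneity, all such matrices of order $n_c$ are nonsingular. Let $I_0$ and $J_0$ consist of the first and the last $n_c$ indices. For $I_0<i<j<J_0$, the vanishing of the minors of order $n_c+1$ gives
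\[
  K^c_{ij}=K^c_{iJ_0}\,(K^c_{I_0J_0})^{-1}K^c_{I_0j}.
\]
Discard the first and last $m+s$ indices. On the rest, $K^c_{ij}=a_{ic}^Tb_{jc}$ for some vectors $a_{ic},b_{jc}\in\FF_q^{m+s}$. This includes the case $n_c=0$, where $K^c=0$.

Put $w=r+r(m+s)+\sigma$, and define vectors in $\FF_q^w$ by
\begin{align*}
  a_j&=(0,\,a_{j1},\dots,a_{jr},\,v_j),\\
  \bar b_{jc}&=(u_{jc},\,0,\dots,b_{jc},\dots,0,\,0),
\end{align*}
with $b_{jc}$ in the same block as $a_{jc}$. Let $B_j$ have columns $\bar b_{jc}$, and define $T_j$ from $a_j$ and $B_j$ by (\ref{eq:T}). Consider the $r\times w$ matrices
\[
  X_0=[\,\Id\;\;0\,],\qquad X_j=X_{j-1}+y_ja_j^T .
\]
Then $z_{jc}=X_{j-1}\bar b_{jc}$, so $X_j=X_{j-1}T_j(\xi_j)$. The last $\sigma$ columns of the final matrix $X_n$ form $\Delta$.

Let $i$ be the index given by Lemma~\ref{lem:group}. The matrix $T_i(\xi_i)$ is invertible for at least a fraction $1-1/q$ of the values of $\xi_i$. For each such value, its inverse has the form $T_{i+1}(\xi_{i+1})\cdots T_n(\xi_n)$. With these coefficients $X_n=X_0$, and hence $\Delta=0$. So $i$ is repairable.
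\end{pf}

\section{Example: The Combination Network}\label{sec:example}
Let a source with $r=2$ symbols feed $\eta\leq q+1$ relays through random edges. The relays forward what they receive, and every pair of relays is connected to its own sink. All sinks decode exactly when the $\eta$ global vectors are nonzero and lie on distinct lines of $\FF_q^2$. Since there are $q+1$ lines,
\begin{equation}\label{eq:comb}
  p=\left(1-\frac1q\right)^{\eta}\;\prod_{i=0}^{\eta-1}\frac{q+1-i}{q}.
\end{equation}
For $\eta=d=3$ the product equals $1-q^{-2}$. Hence (\ref{eq:tg}) fails over every field. The argument in \cite{TG} applies a Schwartz--Zippel bound to the ratio of two nested determinants, conditioned on the smaller one being nonzero. In general that ratio is not a polynomial, and the conditioned coefficients are no longer independent and uniform.

Variants of this network show which features of our bounds are necessary.

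\emph{Dependence on $d$.} Start from $q+1$ relays and add $t$ more. Pair each new relay with $q$ of the original ones, using one sink per pair. This forces the line of each new global vector. Now $\eta=q+1+t$, $d=\binom{q+1}{2}+qt$, and
\[
  p=\frac{(q+1)!}{q^{q+1}}\;q^{-t}\left(1-\frac1q\right)^{\eta}\leq q^{-t}\left(1-\frac1q\right)^{\eta}.
\]
Any $r>2$ is obtained by sending the extra symbols to all sinks on fixed edges. For fixed $q\geq3$ and $r\geq2$, the exponent in Theorem~\ref{thm:explicit} therefore has the correct order in $d$.

\emph{Dependence on $r$.} Take $t$ copies of the network with three sinks, with independent sources, and merge corresponding sinks. Then $d=3$, $r=2t$ and $p=(1-q^{-2})^{t}(1-1/q)^\eta$. So no constant depending only on $d$ can work in (\ref{eq:multicast}).

\emph{Dependence on $q$.} Let one random edge mix $r\geq2$ symbols, and let its head demand the first of them. Then $p=q^{-(r-1)}(1-1/q)$. A negative power of $q$ is thus needed in (\ref{eq:main}).

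\emph{The base.} Route one demanded symbol along a path of $\eta$ random edges, and meet all other demands with fixed edges. Then $p=(1-1/q)^\eta$, so the base cannot be increased.

\section{Small Fields}\label{sec:small}
For every $q$, Lemma~\ref{lem:twins} already shows that at most $q^{r^2+s}$ edges are exceptional at any solution. For $q\geq3$ we now obtain a bound linear in $s$. The idea is to regard a global vector as a single element of $\FF_{q^r}$, and to use a degree argument of the Alon--F\"uredi type \cite{AF}. Fix an $\FF_q$-linear identification of $\FF_q^r$ with $\FF_{q^r}$, and fix a solution $x$ with its decoders.

\begin{lemma}\label{lem:degree}
Let $q\geq3$, and let $\Phi$ be a polynomial over $\FF_{q^r}$ in the $s$ columns of the transfer matrix. Suppose that $\Phi(M(x))\neq0$, and that $\Phi(M(x'))\neq0$ only when $x'$ is a solution. Then at most $\deg\Phi$ edges are exceptional at $x$.
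\end{lemma}
\begin{pf}
For $j=\eta,\dots,0$ we construct $\Phi_j\in\FF_{q^r}[y_1,\dots,y_j]$ with two properties. First, $\Phi_j(0)\neq0$. Second, the first $j$ components of $x+\xi$ extend to a solution whenever their injections satisfy $\Phi_j(y_1,\dots,y_j)\neq0$. The degree will never increase, and it will drop at every exceptional edge. This proves the lemma.

By (\ref{eq:super}), we can take $\Phi_\eta=\Phi(M(x)+\sum_jy_jv_j^T)$. Given $\Phi_j$, write $y'=(y_1,\dots,y_{j-1})$. If edge $j$ is not exceptional, put $\Phi_{j-1}(y')=\Phi_j(y',0)$.

If edge $j$ is exceptional, consider
\[
  \mathcal Z=\Big\{\xi_j\in\FF_q^{k_j}:\ \Phi_j\Big(0,\sum_c\xi_{jc}u_{jc}\Big)=0\Big\}.
\]
This set has density greater than $1/q$ and omits $0$, so it is not an affine subspace. When $q\geq3$, a nonempty set that contains the line through any two of its points is an affine subspace. Hence some line $\{a+\tau b\}$ meets $\mathcal Z$ at distinct parameters $\tau_1,\tau_2$ and misses it at some parameter $\tau_0$.

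Put $f=\sum_ca_cz_{jc}$ and $z=\sum_cb_cz_{jc}$. By (\ref{eq:system}), both are affine in $y'$. Expand $\Phi_j(y',f+Y)=\sum_k\Psi_k(y')Y^k$, where $\deg\Psi_k\leq\deg\Phi_j-k$. A second divided difference annihilates the terms with $k\leq1$, so
\begin{equation}\label{eq:divided}
  \sum_{i=0}^2\frac{\Phi_j(y',f+\tau_iz)}{\prod_{i'\neq i}(\tau_i-\tau_{i'})}=z^2\,\Psi(y')
\end{equation}
for a polynomial $\Psi$ of degree at most $\deg\Phi_j-2$. Define $\Phi_{j-1}=z\Psi$. Its degree is less than that of $\Phi_j$.

At $y'=0$, exactly one term on the left of (\ref{eq:divided}) is nonzero, so $\Phi_{j-1}(0)\neq0$. If $\Phi_{j-1}(y')\neq0$, then some term on the left is nonzero. The corresponding choice $\xi_j=a+\tau_ib$ makes $\Phi_j$ nonzero, and so it extends to a solution.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:explicit}]
Let $m_1,\dots,m_s\in\FF_{q^r}$ be the columns of $M(x)$. For general demands, apply Lemma~\ref{lem:degree} to
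\[
  \Phi=\prod_{t=1}^s\left(1-(Y_t-m_t)^{q^r-1}\right).
\]
For multicast, take instead the product over the sinks of the Moore determinants $\det(Y_t^{q^{k-1}})_{t,k=1}^r$ of their outputs. Such a determinant has degree $(q^r-1)/(q-1)$, and it is nonzero exactly when its arguments are linearly independent over $\FF_q$ \cite[Lemma 3.51]{LN}. In both cases, Lemma~\ref{lem:product} and (\ref{eq:trivial}) complete the proof.
\end{pf}

\section{Concluding remarks}
On a solvable acyclic network with a fixed number of source and demanded symbols, each random edge costs a factor of at worst $1-1/q$, with boundedly many exceptions. This holds for every finite field and every pattern of linear demands, and it is the sense in which the bound proposed in \cite{TG} is correct.

Our constants are too large to guide the choice of a field in practice. It remains open whether $N(r,s)$ can be taken polynomial in $r$ and $s$, and whether the linear dependence on $d$ in Theorem~\ref{thm:explicit} persists for $q=2$. We have not addressed the separate conjecture of \cite{TG} on large random networks.

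\end{document}
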